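# Bounded-Ratio Weighting Cannot Improve the $1/\sqrt T$ Worst-Case Rate of Simultaneous Predictive CFR+

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive weighted CFR+ (PWCFR+) weights regrets by one sequence and the average strategy by another. It contains PCFR+ and PDCFR+ as special cases. Xu et al. (2024), who introduced it, asked whether some weighting sequence gives it an $O(1/T)$ rate in normal-form games. We answer negatively for simultaneous updates and regret weights that are shared by the players and have bounded ratios. Such weights grow by at most a factor $\rho$ per iteration and never fall more than a factor $\rho$ below an earlier weight. For each $\rho$ we construct one matrix game in which, for all these sequences at once, every average of the first $T$ iterates has exploitability $\Omega(1/\sqrt T)$. The weights may be non-monotone or adaptive, and the average may be chosen in hindsight. A matching upper bound determines the worst-case rate whenever the two sequences also satisfy the condition of Xu et al. For simultaneous PDCFR+ with $\alpha,\gamma\ge0$, the worst-case rate is $\Theta(T^{-\min\{\alpha,1\}/2})$.

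## 1 Introduction

Two-player zero-sum (2p0s) games with hidden information are commonly solved by counterfactual regret minimization (CFR) [Zinkevich et al., 2007]. Its fastest variants give unequal weights to the iterations [Tammelin et al., 2015; Brown and Sandholm, 2019] or predict the next regret [Farina et al., 2021].

Xu et al. [2024a] combine both ideas in PWCFR+ and its discounted instance PDCFR+. These methods are very fast on many benchmarks, but their worst-case guarantee is at best $O(1/\sqrt T)$. Modified forms of predictive regret matching+ (PRM+) attain $O(1/T)$ in matrix games [Farina et al., 2023; Zhang et al., 2025; Sullins and Kash, 2026; Nguyen et al., 2026]. Xu et al. ask whether a weighting sequence alone can do the same. They also propose choosing the discounts at run time, as in [Xu et al., 2024b].

The closest negative evidence is due to Farina et al. [2023], who observe numerically a rate near $T^{-1/2}$ for PRM+ in a $3\times3$ game. Zhang et al. [2025] trace this behavior to a decrease in the norm of one player's regret vector, and our construction exploits their diagnosis. Nguyen et al. [2026] report a game with repeated actions in which alternating PRM+ fails to converge. These examples concern uniform regret weights, so they leave open whether other weights avoid the slowdown.

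We show how much weighting can achieve under simultaneous updates, the setting of the theory in [Xu et al., 2024a]:

- For each $\rho$, a single matrix game forces exploitability $\Omega(1/\sqrt T)$ at every $T$, for all shared regret weights with ratios bounded by $\rho$ and for all averages. The class includes every discounting rule with factors in $[1/\rho,1]$. Every positive periodic sequence belongs to it for some $\rho$.
- Within this class, we find the worst-case rate up to constants whenever the ratio of averaging weights to regret weights is non-increasing.
- We find the worst-case rate of PDCFR+ for all $\alpha,\gamma\ge0$. In particular, $\alpha<1$ is strictly worse than no discounting.

## 2 Preliminaries

### 2.1 Games and Exploitability

In a matrix game $U$, the row player maximizes $x^\top Uy$ and the column player minimizes it. The **exploitability** of a profile is
$$e(x,y)=\tfrac12\Big(\max_{x'}x'^\top Uy-\min_{y'}x^\top Uy'\Big).$$
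The same definition applies to sequence-form strategies in a 2p0s game with perfect recall.

### 2.2 Predictive Weighted CFR+

Under simultaneous updates, the players' **instantaneous regrets** in round $t$ are
$$Uy^t-(x^{t\top}Uy^t)\mathbf 1\qquad\text{and}\qquad(x^{t\top}Uy^t)\mathbf 1-U^\top x^t .$$
Fix positive weights $w_t$. Each player starts from $R^0=0$ and the uniform strategy. After seeing its regret $r^t$, it computes the **cumulative** and **predicted** regrets
$$R^t=[R^{t-1}+w_tr^t]^+,\qquad \tilde R^{t+1}=[R^t+w_{t+1}r^t]^+.$$
It then plays $\tilde R^{t+1}/\|\tilde R^{t+1}\|_1$, where $\mathbf 0/0$ is uniform. In a sequential game, this rule is applied to the counterfactual regrets at each decision node.

Given $\tau_1,\dots,\tau_T\ge0$, not all zero, the output is $\bar x_\tau^T=\sum_t\tau_tx^t/\sum_t\tau_t$, and likewise $\bar y^T_\tau$.

Discounting cumulative regrets by a factor $\delta_t$ is equivalent to setting $w_{t+1}=w_t/\delta_t$. Thus PDCFR+ is the case $w_{t+1}=(1+t^{-\alpha})w_t$ and $\tau_t=t^\gamma$.

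### 2.3 Bounded-Ratio Weights

For $\rho\ge1$, let $\mathcal W_\rho$ be the set of positive sequences satisfying
$$w_{t+1}\le\rho w_t\quad\text{and}\quad w_s\le\rho w_t\qquad\text{for all }s\le t.$$
Our rates are expressed through
$$V_t=\Big(\sum_{s\le t}w_s^2\Big)^{1/2},\qquad 
\Gamma_T(w,\tau)=\frac{\sum_{t\le T}\tau_t\,w_t/V_t}{\sum_{t\le T}\tau_t}.$$
If $w\in\mathcal W_\rho$, then $V_t\le\rho\sqrt t\,w_t$, so $\Gamma_T\ge1/(\rho\sqrt T)$.

## 3 Persistent Instability in the Presence of Weights

This section describes the construction informally. With unit weights and no clipping, the update gives
$$\|R^t\|_2^2-\|R^{t-1}\|_2^2=\|r^t-r^{t-1}\|_2^2-\|r^{t-1}\|_2^2.$$
Abruptly changing regrets enlarge the norm and slow the player down. Smoothly changing regrets shrink the norm and make the player more responsive.

Our game has a pure equilibrium, consisting of a *home* row and a *safe* column. In round $t$, the row player puts a little probability on another action, *tag* $t$. This makes a group of columns, called *probes*, look profitable. The column player tries them in round $t+1$, when the tag has already disappeared, and loses. The same probes remove tag $t+1$ and introduce tag $t+2$, so the process repeats.

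Left alone, the process would stop, because both regret norms grow and the tags become too faint. The probes therefore also send a slow pulse to a *drain* row. The pulse is proportional to the row player's norm, which the probes infer from the probability of the tag. It lasts long enough to remain smooth under bounded fluctuations of the weights, and so it shrinks that norm. Rapid growth of the weights can spoil a pulse, but it also strengthens the tags by more than the pulse would have.

## 4 Worst-Case Rates of Predictive Weighted CFR+

All statements concern simultaneous updates with one sequence $w$ for both players. Appendix A defines the game, and Appendix B contains the proofs.

**Theorem 1.** *For every $\rho\ge1$ there are a constant $c>0$ and a matrix game $G_\rho$, with payoffs in $[-1,1]$ and a pure equilibrium, with the following property. For every $w\in\mathcal W_\rho$, every $T\ge1$ and all averaging weights $\tau$, PWCFR+ satisfies*
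$$e(\bar x^T_\tau,\bar y^T_\tau)\ \ge\ c\,\Gamma_T(w,\tau)\ \ge\ \frac{c}{\rho\sqrt T}.$$

The game is fixed before $w$, $\tau$ and $T$. The theorem therefore covers randomized and learned rules that produce weights in $\mathcal W_\rho$, even rules that know the game. For example, $G_2$ is hard for every rule that selects PDCFR+ exponents $\alpha_t\ge0$ at run time. Concentrating $\tau$ on one round gives the same bound for the last and the best iterate.

The quantity $\Gamma_T$ is also the right upper bound.

**Theorem 2.** *For every 2p0s game with perfect recall there is a constant $C$ with the following property. Let $w$ be any positive sequence, and put $p_t=\tau_t/w_t$ for $t\le T$ and $p_{T+1}=0$. Then PWCFR+ satisfies*
$$e(\bar x^T_\tau,\bar y^T_\tau)\le C\,\frac{\sum_{t\le T}[p_t-p_{t+1}]^+V_t}{\sum_{t\le T}\tau_t}.$$
*If $\tau_t/w_t$ is non-increasing, the right side is at most $C\,\Gamma_T(w,\tau)$.*

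Monotonicity of $\tau_t/w_t$ is the hypothesis of [Xu et al., 2024a, Theorem 4]. Under it, the worst-case rate for $w\in\mathcal W_\rho$ is therefore $\Theta(\Gamma_T)$. The two theorems also match for common schedules that violate this hypothesis, including the recommended PDCFR+ setting $(\alpha,\gamma)=(2.3,5)$.

**Theorem 3.** *For each schedule in Table 1, the exploitability is at most a constant times the listed rate in every 2p0s game with perfect recall. In a suitable $G_\rho$, it is at least a positive constant times that rate for all $T$. The constants may depend on the game and the schedule's parameters.*

| Schedule | Regret weights | Averaging weights | Worst-case rate |
|---|---|---|---|
| PCFR+ | $1$ | $t^2$ | $T^{-1/2}$ |
| Polynomial, $\beta,\gamma\ge0$ | $t^\beta$ | $t^\gamma$ | $T^{-1/2}$ |
| PDCFR+, $\alpha,\gamma\ge0$ | $\prod_{s<t}(1+s^{-\alpha})$ | $t^\gamma$ | $T^{-\min\{\alpha,1\}/2}$ |
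| Bounded | any $w_t\in[1,\rho]$ | $w_t$ | $T^{-1/2}$ |

*Table 1: Tight rates for simultaneous PWCFR+.*

## 5 Conclusions and Future Research

Shared weights with bounded ratios cannot improve the worst-case exponent of simultaneous PWCFR+, however they are selected and however the iterates are averaged.

The game $G_\rho$ is very large and the constant $c$ is very small. The result therefore rules out faster general guarantees and does not predict benchmark performance. It does not cover alternating updates, separate weights for the two players, or weights with unbounded jumps or unbounded decline. These cases, and the smallest size of a hard game, are natural next questions.

## Appendix A: Description of the Game

**Parameters.** The proof fixes constants $C_0\ge4\rho$, $\theta_+\ge1$, $C_1$, $C_2$, $L$, $C_3$ and $\varepsilon\in(0,1)$, in this order. Here $C_2\ge3$ and $L$ are integers. Put
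$$P=C_2L,\quad \theta_-=\varepsilon^5,\quad f=\frac{\theta_-}{2(P+1)\rho^P},\quad f_k=2^kf,\quad D=\lceil2\rho\theta_+/f\rceil .$$
Choose $q$ with $f_q\ge\theta_+$, and a multiple $n$ of $P$ with $n>2D+P$. Finally, take a large integer $K$ and put $N=K^3$.

**Response functions.** Let $\varphi$ and $\psi$ be continuous, zero on $(-\infty,f_0]$, linear on each $[f_k,f_{k+1}]$ and constant after $f_q$, with
$$\varphi(f_k)=1,\qquad\psi(f_k)=1/f_k\qquad(1\le k\le q).$$
Both are nonnegative, and they have expansions
$$\varphi(z)=\sum_{k=0}^q\varphi_k[z-f_k]^+,\qquad\psi(z)=\sum_{k=0}^q\psi_k[z-f_k]^+.$$
Define also $\ell(z)=\sum_{k=0}^qf_k[z-f_k]^+$. On $[2f,f_q]$ we have
$$\varphi(z)=1,\quad \frac1{2z}\le\psi(z)\le\frac2z,\quad|\psi'(z)|\le\frac2{z^2}\ \text{a.e.},\quad\frac{z^2}8\le\ell(z)\le2z^2.\tag{1}$$

**Ordinary actions.** The rows are $N^2$ identical *home* rows, a *tag* for each $i\in\mathbb Z_n$, and a *drain* for each $i\in\mathbb Z_n$ with $i\equiv1\pmod P$. Tags and drains are called *indexed* rows.

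The columns are $N^2$ identical *safe* columns and the *probes* $(i,k)$, where $i\in\mathbb Z_n$ and $0\le k\le q$. The probes $(i,\cdot)$ form *bank* $i$. Action indices are read modulo $n$.

**Payoffs.** Every ordinary row earns $0$ against a safe column. Against probe $(i,k)$, a home row earns $f_k$ and an indexed row $j$ earns $f_k+\Delta(j;i,k)$. Here $\Delta$ is the sum of all applicable terms below.

| Term | Value | Applies when $j$ is |
|---|---|---|
| trigger | $-N$ | tag $i$ |
| excite | $\varphi_k$ | tag $i+2$ |
| cut | $-C_0\varphi_k$ | tag $i+1$ |
| fill | $\varepsilon\psi_k$ | drain $i+P$ |
| lower | $-C_1\varepsilon\psi_k$ | drain $i+P-L$ |
| empty | $-C_3\varepsilon\psi_k$ | drain $i+1$ |
| expire | $-K$ | a row with index in $\{i-D,\dots,i\}$ |
| idle | $-1/K$ | any indexed row |

**Starting actions.** One extra row and one extra column produce the following regrets $r^1$ from uniform play:

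- For the row player, $N^{-2}$ on each home row, $N^{-1}$ on tag $2$, and $0$ on the other indexed rows.
- For the column player, $N^{-1}$ on each safe column, $[1-f_k]^+$ on probe $(1,k)$, and $0$ on the other probes.

To arrange this, let $v=N^{-3/2}$. Choose the extra column so that each ordinary row $j$ has average $v+r^1(j)$. Choose the extra row so that each ordinary column $j$ has average $v-r^1(j)$. Choose their common entry so that the whole matrix has average $v$. Each player's first regrets sum to zero, so both starting actions have negative regret in round 1.

Ordinary entries, and their sums along a row, are bounded above independently of $K$. Hence the extra column pays each ordinary row at least $\sqrt N-O(1)$. The extra row is negative on safe columns because $v<1/N$. On probes it is at most $-fN^2+O(N)<0$.

For large $K$, each home row is therefore nonnegative and each safe column is nonpositive, so they form a pure equilibrium. The game $G_\rho$ is this matrix divided by its largest absolute entry. Scaling does not affect the iterates, so we analyze the unscaled matrix $U$.

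## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

Fix $w\in\mathcal W_\rho$ and normalize $w_1=1$. We use the following conventions.

- The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\rho$, and not on $L$ or any later parameter.
- The symbols $\lesssim_P$ and $\asymp_P$ also allow dependence on $P$.
- The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ with all other parameters fixed.

All bounds are uniform in $w$ and in time. Let $M_t=\max_{s\le t}w_s$, so that $w_t\asymp M_t\asymp w_{t+1}$.

**Rescaled dynamics.** Multiply all regrets of the row player by $N$, which leaves its strategies unchanged. Let $X_t$ and $Y_t$ be the players' predicted regret vectors for round $t\ge2$, and put
$$A_t=\frac{\|X_t\|_1}N,\qquad B_t=\frac{\|Y_t\|_1}N,\qquad\sigma_t=\frac{w_t}{B_t},\qquad\theta_t=\frac{X_t(\text{tag }t)}{A_t}=Nx^t(\text{tag }t).$$
For indexed rows $j$, define
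$$u_t(j)=\sum_{i,k}\Delta(j;i,k)\frac{Y_t(i,k)}{B_t},\qquad\lambda_t=-\sum_ju_t(j)\frac{X_t(j)}{A_t},\qquad\mu_t=Nx^{t\top}Uy^t .$$
While the starting actions are unplayed, the regret of a home row is $\lambda_t/N$, that of an indexed row is $u_t(j)+\lambda_t/N$, and that of a safe column is $\mu_t/N$.

Let $a_t$ and $b_t$ be $N$ times the cumulative regret of one home row and one safe column, respectively. Then
$$a_t=[a_{t-1}+w_t\lambda_t]^+,\qquad A_{t+1}=[a_t+w_{t+1}\lambda_t]^++\frac1N\sum_{j\text{ indexed}}X_{t+1}(j),\tag2$$
$$b_t=[b_{t-1}+w_t\mu_t]^+,\qquad B_{t+1}=[b_t+w_{t+1}\mu_t]^++\frac1N\sum_{i,k}Y_{t+1}(i,k).\tag3$$
These equations also hold for $t=1$, with $a_0=b_0=0$ and $\lambda_1=\mu_1=1$. By convention, $\theta_1=B_1=1$.

**The invariant.** A time $s\equiv1\pmod P$ is a *boundary*, and the rounds $s+1,\dots,s+P$ form its *block*. For $t$ in this block, let $d_t$ be the drain with index $s+P$. Call round $t\ge2$ *regular* if:

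- **(a)** At its start, the cumulative and predicted regrets vanish for both starting actions and for every indexed row other than tag $t$ and $d_t$. They also vanish for $d_t$ if $t$ opens a block.
- **(b)** $\theta_-\le\theta_t\le\theta_+$ and $\sigma_t\le\Lambda$, where $\Lambda$ is fixed in Step 2 independently of $K$.
- **(c)** $X_t(d_t)\le A_t$ and $w_t|u_t(d_t)|\le a_{t-1}/(4\rho)$.

Assume that rounds $2,\dots,T$ are regular, which is vacuous for $T=1$. Steps 1–5 show that round $T+1$ is regular.

**Step 1: The response of a bank.** For $1\le s<t$, let $W_{s,t}=w_s+\dots+w_t$ and
$$z_{s,s+1}=\theta_s,\qquad z_{s,t}=w_s\theta_s/W_{s,t}\quad(t\ge s+2).$$
We claim that in each round $2\le t\le T+1$, only banks $s\in[\max\{1,t-D\},t-1]$ can be played, and that for these banks
$$Y_t(s,k)=W_{s,t}[z_{s,t}-f_k]^++O(w_t/K^2).\tag4$$

We argue by induction on $t$. In a regular round, the indexed rows have total probability $O(1/N)$, and all terms of $\Delta$ except the trigger are $O(K)$. The column player's utility from probe $(i,k)$ is therefore
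$$\theta_t\mathbf 1[i\equiv t]-f_k+O(K^{-2}).$$
By (4) and (b), $\mu_t=O(1)$, so the probe's regret has the same form.

Starting from zero, probe $(s,k)$ thus acquires cumulative regret $w_s[\theta_s-f_k]^++O(w_s/K^2)$ in round $s$. For $s=1$ this holds by construction. In each later round $j$ it loses $w_j(f_k+O(K^{-2}))$ until it reaches zero. Adding the prediction gives (4). Each loss is at least $w_sf/(2\rho)$, so the cumulative regret is zero after round $s+D$, before the next trigger in round $s+n$. This proves the claim.

Put $F_s(t)=W_{s,t}\psi(z_{s,t})$ for $t>s$, and $F_s(t)=0$ otherwise. In round $t$, the trigger and expire terms of played banks affect only indices in $[t-2D,t-1]$. They therefore miss tag $t$, tag $t+1$ and $d_t$. For $t\le T+1$ in the block of $s$, (4) gives
$$u_t(\text{tag }t+1)=W_{t-1,t}/B_t+o(\sigma_t),\tag5$$
$$u_t(\text{tag }t)=\big(W_{t-2,t}\,\varphi(z_{t-2,t})-C_0W_{t-1,t}\big)/B_t+o(\sigma_t),\tag6$$
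$$u_t(d_t)=\varepsilon\big(F_s(t)-C_1F_{s+L}(t)-C_3F_{s+P-1}(t)\big)/B_t+o(\sigma_t).\tag7$$
The first term in the parentheses of (6) is absent for $t=2$, and is always at most $3\rho w_t$. For $t\le T$, regularity gives $\lambda_t=O(\sigma_t)$. Hence (5)–(7) also describe the regrets of these three rows.

Every other indexed row has negative regret in rounds $2\le t\le T$. To see this, note that $Y_t(t-1,0)\ge fw_t/2$.

- If the row's index lies in $[t-D,t-1]$, the expire term contributes at most $-Kf\sigma_t/2$. Positive contributions are $O(\sigma_t)$.
- Otherwise no played bank excites or fills the row. Since $\varphi,\psi\ge0$, the cut, lower and empty terms contribute at most $O(\sigma_t/K^2)$. The idle term contributes at most $-f\sigma_t/(2K)$.

Next, define $Q_t=\sum_{s<t}W_{s,t}\,\ell(z_{s,t})$. Each summand is non-increasing in $t$ and vanishes for $t>s+D$. By (1), the newest summand is $\asymp w_t\theta_{t-1}^2$. For $2\le t\le T$, it follows that
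$$Q_t\gtrsim w_t\theta_{t-1}^2,\qquad Q_t-Q_{t-1}\lesssim w_t\theta_{t-1}^2,\qquad Q_t=O(w_t),\qquad\mu_t=(1+o(1))\frac{Q_t}{B_t}.\tag8$$
In particular $x^{t\top}Uy^t>0$, so the starting row has negative regret. So does the starting column, whose entries on ordinary rows exceed all ordinary entries.

**Step 2: Consecutive rounds are comparable.** The estimates in this step are proved successively for $t\le T$. Since $\mu_t>0$, the sequence $b_t$ increases. By (3), (4) and (b),
$$b_t\le B_{t+1}\le(1+o(1))\big(b_t+\rho(b_t-b_{t-1})\big).\tag9$$
Thus $B_{t+1}\asymp b_t$ and $B_{t+1}\gtrsim B_t$. By (5), or by construction when $t=1$,
$$X_{t+1}(\text{tag }t+1)\asymp w_t^2/B_t.\tag{10}$$

For $t\ge2$, split $\lambda_t=\lambda_t^{\rm tag}+\lambda_t^{\rm dr}$ into the contributions of tag $t$ and of $d_t$. Equation (6) and $C_0\ge4\rho$ give $\lambda_t^{\rm tag}\ge0$. Condition (c) gives $w_t|\lambda_t^{\rm dr}|\le a_{t-1}/(4\rho)$. Hence
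$$a_t\ge\tfrac34a_{t-1},\qquad\tfrac23a_t\le a_t+w_{t+1}\lambda_t\le(1+\rho)a_t .$$
An indexed row accumulates regret over at most $P$ rounds $j$. By (10), each increment is $O(w_j\sigma_j)=O(\theta_jA_j)=O(a_{j-1})$. The last term of (2) is therefore $o(a_t)$, and
$$A_{t+1}=(1+o(1))(a_t+w_{t+1}\lambda_t)\asymp a_t,\qquad\theta_{t+1}\asymp\frac{w_t^2}{a_tB_t}\lesssim\theta_t.\tag{11}$$

Together with (8), this gives $Q_t\lesssim Q_{t-1}$ for $t\ge3$, while $Q_2\asymp1$. From (3), (8) and (9),
$$(b_t-b_{t-1})\,b_{t-1}\asymp w_tQ_t\qquad(t\ge2).$$
So $w_tQ_t\lesssim b_t^2$. Applying this at $t-1$ gives $w_tQ_t\lesssim b_{t-1}^2$, which also holds at $t=2$. Consequently, for $2\le t\le T$,
$$b_t\asymp b_{t-1}\asymp B_t\asymp B_{t-1},\qquad b_t^2-b_{t-1}^2\asymp w_tQ_t.\tag{12}$$

None of the constants in (9)–(12) depends on $C_0$ or $\theta_+$. Tag $t$ enters round $t$ with cumulative regret $\lesssim w_t^2/B_{t-1}\lesssim w_t\sigma_t$. By (6), we can **fix $C_0$** so that its cumulative and predicted regrets are zero after round $t$.

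Now $w_t\lambda_t^{\rm tag}\asymp\theta_tw_t\sigma_t\asymp\theta_t^2a_{t-1}$. Hence $a_t\asymp(1+\theta_t^2)a_{t-1}$, and
$$\theta_{t+1}\asymp\frac{\theta_t}{1+\theta_t^2}\le\frac12.$$
The implied constants still do not depend on $\theta_+$, and $\theta_2\asymp1$. We can therefore **fix $\theta_+$** so that $\theta_{T+1}\le\theta_+$. It follows that
$$a_t\asymp a_{t-1}\quad(2\le t\le T),\qquad\theta_{t+1}\asymp\theta_t\asymp\frac{M_t^2}{a_tb_t}\quad(1\le t\le T).\tag{13}$$
Finally, (8) and (12) give $b_T\gtrsim w_T\theta_-$. Thus $\sigma_{T+1}\lesssim1/\theta_-$, which **fixes $\Lambda$**.

**Step 3: The drain stays small and is emptied.** Let $t\le T+1$ lie in the block of $s$, write $d=d_t$, and let $s\le i<t$. Since $W_{i,t}\le(P+1)\rho^Pw_i$, we have $z_{i,t}\in[2f,f_q]$. By (1), (12) and (13),
$$F_i(t)\asymp\frac{W_{i,t}^2}{w_i\theta_i},\qquad\frac{w_tF_i(t)}{B_t}\asymp_Pa_s.\tag{14}$$

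Before the last round of the block, the cumulative regret of $d$ is thus $\lesssim_P\varepsilon a_s$, with a constant independent of $C_3$. Within the block, the empty term acts only in the last round. By (7) and (14), we can **fix $C_3$**, depending on $P$, so that the cumulative and predicted regrets of $d$ are zero after that round. With Steps 1 and 2, this proves (a) for round $T+1$.

The same estimates give
$$w_t|u_t(d)|\lesssim_P\varepsilon a_s,\qquad X_t(d)\lesssim_P\varepsilon a_s.\tag{15}$$
For small $\varepsilon$, this proves (c) for round $T+1$. It remains to show that $\theta_{T+1}\ge\theta_-$.

**Step 4: The drain shrinks the row player's regrets.** Let $s$ be a boundary with $s+P\le T$ and $\theta_s\le\varepsilon^2$. We claim that
$$\frac{a_{s+P}}{a_s}\le e^{-\varepsilon^2}J^{1/4},\qquad\text{where }J=\frac{M_{s+P}\,b_{s+P}}{M_s\,b_s}\ge1.\tag{16}$$

Throughout the block, $\theta_t\lesssim_P\varepsilon^2$, so $w_t\lambda_t^{\rm tag}\lesssim_P\varepsilon^4a_s$. By (15), $w_t|\lambda_t^{\rm dr}|\lesssim_P\varepsilon^2a_s$. Using (11), we obtain
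$$|a_t-a_s|\lesssim_P\varepsilon^2a_s\ \ (s\le t\le s+P),\qquad|A_t-a_s|\lesssim_P\varepsilon^2a_s\ \ (s+2\le t\le s+P).\tag{17}$$
If $J\ge1+1/P$, this already proves (16) for small $\varepsilon$.

Suppose that $J<1+1/P$, and write $M=M_s$ and $E=\varepsilon a_s/M$. For small $\varepsilon$ and $s\le t\le s+P$, we have
$$w_t\asymp M,\qquad B_t\asymp b_s,\qquad\theta_t\asymp M^2/(a_sb_s),$$
with constants independent of $P$. For $t\ge s+2$, (9) also gives $|B_t-b_s|\lesssim b_s/P$.

Put $h_i(t)=\varepsilon F_i(t)/B_t$. For $s\le i<t\le s+P$,
$$h_i(t)\asymp E(t-i)^2,\qquad|h_i(t)-h_i(t-1)|\lesssim EP.\tag{18}$$
The first estimate follows from (14), and it implies the second when $t-i\le2$. For $t-i\ge3$, the map $W\mapsto W\psi(w_i\theta_i/W)$ has derivative $\psi(z)-z\psi'(z)$, where $z=w_i\theta_i/W$. By (1), this is $\lesssim W/(w_i\theta_i)$ in absolute value. So the change in $F_i$ contributes $\lesssim E(t-i)$, and the change in $B_t$ contributes $\lesssim EP^2/P$.

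Let $r_t$ and $R_t$ denote the instantaneous and cumulative regrets of $d$. By (7),
$$r_t=h_s(t)-C_1h_{s+L}(t)+o(E)\qquad(s<t<s+P).$$
Thus $r_{s+k}\asymp Ek^2$ for $1\le k\le L$. Since $(k-L)^2\ge k^2/4$ for $k\ge2L$, we can **fix $C_1$** so that $r_{s+k}\le-Ek^2$ for $2L\le k<P$.

We have $R_{s+2L}\lesssim MEL^3$. Each later round subtracts $\gtrsim MEL^2$ until zero is reached. We can therefore **fix $C_2=P/L$**, independently of $L$, so that $R_{s+P-1}=0$. Then $X_{s+P}(d)=0$, so the drain does not contribute to $\lambda_{s+P}$.

By (a), $R_s=X_{s+1}(d)=0$, so we may take $r_s=0$. Summing Lemma 1 below over $s<t<s+P$ gives
$$2\sum_tw_tr_tX_t(d)\ \ge\ \sum_t\big(X_t(d)-R_{t-1}\big)^2-\sum_tw_t^2(r_t-r_{t-1})^2.$$
For $s+2\le t\le s+L$ we have $X_t(d)-R_{t-1}=w_tr_{t-1}$. Hence the first sum on the right is $\gtrsim M^2E^2L^5$. By (18), the second is $\lesssim M^2E^2P^3\lesssim M^2E^2L^3$. **Fix $L$** so large that
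$$\sum_tw_tr_tX_t(d)\ge2M^2E^2=2\varepsilon^2a_s^2.$$

By (15) and (17), there is a constant $C_P$, independent of $\varepsilon$, such that
$$a_{s+P}-a_s=\sum_{t=s+1}^{s+P}w_t\lambda_t^{\rm tag}-\sum_{t=s+2}^{s+P-1}\frac{w_tu_t(d)X_t(d)}{A_t}\le\big(-2\varepsilon^2+C_P\varepsilon^4+o(1)\big)a_s .$$
For small $\varepsilon$ and large $K$, this is at most $-\varepsilon^2a_s$. This proves (16).

**Step 5: The tags never become too faint.** Let $t$ be the last boundary with $t\le T$. By (13), $\theta_{T+1}\asymp_P\theta_t$. If $\theta_t>\varepsilon^2$, then $\theta_{T+1}\ge\varepsilon^5$ for small $\varepsilon$.

Otherwise, let $s$ be the earliest boundary such that $\theta\le\varepsilon^2$ at all boundaries in $[s,t]$. Since $\theta_1=1$, we have $s>1$ and $\theta_{s-P}>\varepsilon^2$. Hence $\theta_s\asymp_P\varepsilon^2$, and $\theta_j\lesssim_P\theta_s$ for all $j\in[s,t]$.

Write $t=s+kP$ and $m=M_t/M_s\ge1$. By (8) and (13), $Q_s\gtrsim M_s\theta_s^2$. Summing the increments in (8) therefore gives
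$$Q_j\lesssim_P(k+1)\,m\,Q_s\qquad(s\le j\le t).$$
Summing (12) and using $M_sQ_s\lesssim b_s^2$, we obtain
$$b_t/b_s\lesssim_P(k+1)\,m.$$
Now multiply (16) over the $k$ blocks and apply (13):
$$\frac{\theta_s}{\theta_t}\asymp\frac{a_tb_t}{a_sb_s\,m^2}\le e^{-\varepsilon^2k}\Big(\frac{b_t}{b_s}\Big)^{5/4}m^{-7/4}\lesssim_Pe^{-\varepsilon^2k}(k+1)^{5/4}m^{-1/2}\lesssim\varepsilon^{-5/2}.$$
Thus $\theta_{T+1}\gtrsim_P\varepsilon^{9/2}$, so $\theta_{T+1}\ge\varepsilon^5=\theta_-$ for small $\varepsilon$.

Every requirement on $\varepsilon$ involves only $\rho$ and $P$. We **fix $\varepsilon$** to meet them, and then **fix $K$** large enough for all the error estimates. No choice depends on $T$ or $w$. By induction, every round $t\ge2$ is regular.

**Step 6: Exploitability.** By (8) and (12), $b_t=O(V_t)$. For a home row $h$ and $t\ge2$,
$$(Uy^t)_h=(1+o(1))\frac{Q_t}{NB_t}\ge c'\,\frac{w_t}{V_t},$$
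where $c'>0$ depends only on the game. Since $(Uy^1)_h>0$, the bound also holds at $t=1$ after decreasing $c'$.

Safe columns are nonpositive, so $\min_{y'}x^\top Uy'\le0$ for every $x$. Therefore
$$2e(\bar x^T_\tau,\bar y^T_\tau)\ge(U\bar y^T_\tau)_h\ge c'\,\Gamma_T(w,\tau).$$
Scaling $U$ into $[-1,1]$ changes only the constant. ∎

The following lemma is the standard one-step inequality for optimistic mirror descent [Syrgkanis et al., 2015; Farina et al., 2021], specialized to a half-line.

**Lemma 1.** *Let $R\ge0$ and $p,g\in\mathbb R$. Put $X=[R+p]^+$ and $R'=[R+g]^+$. Then*
$$R'^2-R^2\le2gX+(g-p)^2-(X-R)^2.$$

*Proof.* From $R'(R'-R-g)=0$ we get $2gR'=R'^2-R^2+(R'-R)^2$. The projection inequality $(X-R-p)(R'-X)\ge0$ gives
$$2p(R'-X)\le(R'-R)^2-(X-R)^2-(R'-X)^2.$$
Add $2(g-p)(R'-X)\le(g-p)^2+(R'-X)^2$ and substitute for $2gR'$. ∎

### B.2 Proof of Theorem 2

We use summation by parts, as in the analysis of weighted averaging for CFR+ [Tammelin et al., 2015; Brown and Sandholm, 2019].

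Fix a decision node, and put $r^0=0$ and $\tilde R^1=0$. The local strategy is orthogonal to its instantaneous regret, so $\langle r^t,\tilde R^t\rangle=0$. Summing Lemma 1 over actions and rounds gives
$$\|R^t\|_2^2\le\sum_{s\le t}w_s^2\|r^s-r^{s-1}\|_2^2\le C'^2V_t^2,$$
where $C'$ depends only on the game. Since $w_tr^t\le R^t-R^{t-1}$ coordinatewise, each action $j$ satisfies
$$\sum_{t\le T}\tau_tr^t(j)\le\sum_{t\le T}(p_t-p_{t+1})R^t(j)\le C'\sum_{t\le T}[p_t-p_{t+1}]^+V_t.$$

A player's $\tau$-weighted regret is at most the sum of the positive parts of its local $\tau$-weighted regrets [Zinkevich et al., 2007]. The exploitability is at most the sum of the two players' weighted regrets divided by $\sum_t\tau_t$ [Xu et al., 2024a, Theorem 2]. This proves the first claim.

If $p_t$ is non-increasing, the last sum equals $\sum_tp_t(V_t-V_{t-1})$, where $V_0=0$. The second claim follows from $V_t-V_{t-1}\le w_t^2/V_t$. ∎

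### B.3 Proof of Theorem 3

For bounded weights, $w_t/V_t$ is within a factor $\rho$ of $t^{-1/2}$. Thus $\Gamma_T(w,w)=\Theta(T^{-1/2})$, and Theorems 1 and 2 apply directly.

For polynomial weights, including those of PCFR+, put $\nu=1$. These weights lie in $\mathcal W_{2^\beta}$. For PDCFR+, put $\nu=\min\{\alpha,1\}$. Its weights lie in $\mathcal W_2$. In both cases,
$$0\le1-\frac{w_t}{w_{t+1}}=O(t^{-\nu}),\qquad V_t^2\le2t^\nu w_t^2.$$
For $\nu=1$, the second bound follows from monotonicity of $w$. For $\alpha<1$, it follows by summing the squares of $w_s/w_t\le(1+t^{-\alpha})^{-(t-s)}$.

Hence $\Gamma_T\ge(2T^\nu)^{-1/2}$, and Theorem 1 gives the lower bound.

Since $\tau_t=t^\gamma$ is non-decreasing, $[p_t-p_{t+1}]^+=O(t^{\gamma-\nu}/w_t)$ for $t<T$. The numerator in Theorem 2 is therefore
$$O\Big(\sum_{t<T}t^{\gamma-\nu/2}+T^{\gamma+\nu/2}\Big)=O\big(T^{\gamma+1-\nu/2}\big).$$
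Dividing by $\sum_t\tau_t=\Theta(T^{\gamma+1})$ gives the upper bound. ∎
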